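# Adjustable Regret for One-way Trading with Multiple Deadlines: An Exact Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan solved one-way trading under the adjustable regret criterion when all goods share one deadline and all periods share one price range. This paper solves the problem for divisible goods with any known schedule of deadlines, any period-dependent price intervals, and a marginal revenue that may be nonlinear in the price and depend on the remaining stock. Apart from explicit terms, the best regret guarantee after every history is the larger of a function of the highest price seen and a function of the stock. A recursion computes both functions and gives an optimal policy. For linear revenue, a constant price range and a log-concave schedule, the solution has a closed form that contains Lan's theorem. For linear revenue, a constant nonnegative price range and an arbitrary schedule, an explicit scalar equation determines the optimal selling ratio up to an additive logarithmic term. When the price floor is zero, applying the optimal single-deadline rule to each lot can give a competitive ratio of at least $T$ over $T$ periods, while the optimal ratio is below 2.

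**Keywords:** robust optimization; adjustable regret; one-way trading; deadlines; online procurement; competitive ratio analysis

## 1 Introduction

In one-way trading, a stock of goods is sold at prices that are revealed one period at a time. Its robust version assumes only a range for the prices, and judges a policy against the best revenue available in hindsight. With a known horizon, the optimal competitive ratio is found in [EYFKT01] and the minimax regret in [WWLZ16]. The adjustable regret criterion (ARC) of [Lan21] multiplies the hindsight revenue by a parameter $\beta$, and Theorem 4.1 of that paper gives one closed form from which both results follow. The criterion is developed further in [Lan25], and appears in robust pricing as $\lambda$-regret [ABB24].

These solutions require that all goods can wait until the last period. Stock often comes in lots that expire on different dates, however, and a manufacturer who buys ahead must cover the demand of each period on time. The optimal policy for such a schedule cannot be obtained by treating each lot as a separate problem, since all lots face the same prices and gains on one lot can offset regret on another.

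Related work falls into three groups: (i) richer markets with one deadline, (ii) demands that arrive online, and (iii) known demands with stochastic prices.

Group (i) includes time-varying price bounds [DHT09], concave revenues [LYP+19], fixed costs [WCLZ23], limits on the trading rate [WSS+25], and peak charges [BLC+26]. In these models a single quantity is traded over a common horizon.

Group (ii) does involve many due dates. Procurement with storage is studied in [YHS+19] and [LSHL22], and flexible demands with different deadlines in [LCH+25]. Because the demands are adversarial, the guarantees concern the worst demand sequence. They do not identify the best guarantee for a given schedule.

Group (iii), represented by [Gol85], optimizes purchases for a given demand schedule, but needs the price distributions. To the best of the author's knowledge, the robust problem with a given schedule has not been solved exactly under the competitive ratio, the minimax regret, or ARC.

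This paper makes three contributions. First, Theorem 3.5 solves that problem under ARC for every $\beta>0$, schedule and history, allowing period-dependent price intervals and nonlinear marginal revenue. At this level of generality the solution is a recursion on functions of one variable. Second, for linear revenue and a constant price range, the recursion becomes one Legendre transform per period, and Theorem 4.3 solves it in closed form for log-concave schedules. These include a single deadline, equal lots in every period, and geometrically expiring stock. Third, under the same revenue and price assumptions, the optimal competitive ratios for selling and buying are characterized for every schedule.

Several ideas are borrowed. The criterion and the passage from regret to competitive ratio follow [Lan21], whose formula also suggests the maximum of a price term and a stock term. Rising prices followed by a crash, and selling just enough to withstand that crash, are ideas of [EYFKT01]. The main new step is to show that the maximum structure survives intermediate deadlines, each of which adds a price-dependent term to the regret and may force a sale.

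Section 2 describes the model. Section 3 establishes its structure and the optimal policy. Section 4 derives the explicit results for constant price bounds, and Section 5 closes with open questions.

## 2 Formulation

A trader holds one unit of divisible goods. In period $t=1,\dots,T$ a price $p_t\in[m_t,M_t]$ is revealed, and the trader then reduces the stock from $q_t$ to $q_{t+1}$, starting with $q_1=1$. Write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a^+=a\vee0$.

A known lot $d_t\ge0$ is due by the end of period $t$, where $\sum_td_t=1$ and $d_T>0$. The *schedule* is the sequence $W_t=\sum_{s\ge t}d_s$, so that
$$1=W_1\ge\dots\ge W_T>W_{T+1}=0 .$$
The feasible decisions are $0\le q_{t+1}\le q_t\wedge W_{t+1}$. It is convenient to picture the stock as a pile that is sold from the top. The unit at height $u\in(0,1]$ has the deadline $\tau(u)=\max\{t:W_t\ge u\}$.

Let $\underline m=\min_tm_t$ and $\overline M=\max_tM_t$. Reducing the stock from $q$ to $z$ at price $p$ earns
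$$\int_z^q\psi(p,u)\,du .$$
The marginal revenue $\psi$ is bounded on $[\underline m,\overline M]\times(0,1]$, measurable in $u$, and continuous and nondecreasing in $p$.

The usual *linear revenue* is $\psi(p,u)=p$. In this case discounting and linear holding costs can be absorbed into the price intervals. Other examples are $\psi=p\,g(u)$ with $g\ge0$ for permanent price impact, and $\psi=p\vee v(u)$ for goods with salvage values. Prices may be negative. Thus buying to meet the demands $d_t$, with unlimited storage, is covered by negating the prices and letting $q_t$ be the amount still to be bought.

Let $h_t$ be the history before period $t$ and $r_t$ the revenue earned in it. The highest price seen is tracked by $\hat p_1=\underline m$ and $\hat p_{t+1}=\hat p_t\vee p_t$. The best revenue in hindsight is
$$r^*=\int_0^1\psi(\hat p_{\tau(u)+1},u)\,du. \tag{1}$$
Indeed, no unit can obtain more than the highest price up to its deadline. Selling each unit in the first period with that price is feasible, because this period is nonincreasing in $u$.

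Fix $\beta>0$. The best regret guarantee after a history is defined by
$$D_T(h_{T+1};\beta)=\beta r^*-r_{T+1},\qquad D_{t-1}(h_t;\beta)=\max_{p_t}\min_{q_{t+1}}D_t(h_{t+1};\beta), \tag{2}$$
and $D(\beta)=D_0(h_1;\beta)$. Lemma 3.1 shows that the extrema are attained. A policy that always takes a minimizer has regret at most $D(\beta)$. Against any deterministic policy, always taking a maximizer produces regret at least $D(\beta)$. Hence $D(\beta)$ is also the minimum, over deterministic policies, of the worst regret over price paths.

## 3 Properties

The first step is to remove the parts of the regret that are already settled. For $0<u\le W_t$ let
$$\bar m_t(u)=\max_{t\le s\le\tau(u)}m_s,\qquad \bar M_t(u)=\max_{t\le s\le\tau(u)}M_s .$$
These are the best price floor and the best price ceiling still available to unit $u$. The revenue that the trader can secure is
$$R_t=r_t+\ell_t(q_t),\qquad \ell_t(q)=\int_0^q\psi(\bar m_t(u),u)\,du .$$
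For the benchmark, define
$$\phi_t(y)=\beta\int_{W_{t+1}}^{W_t}\psi(y,u)\,du,\qquad E_t(y)=\beta\int_0^{W_t}\big[\psi(y\vee\bar M_t(u),u)-\psi(\bar M_t(u),u)\big]du,$$
$$C_t=\sum_{s<t}\phi_s(\hat p_{s+1})+E_t(\hat p_t).$$
Thus $C_t$ accounts for the lots already due, and for past prices that exceed the remaining ceilings. Finally, put
$$e_t(y)=\phi_t(y\wedge M_t)+E_{t+1}(y\wedge M_t),\qquad \kappa_t(p,q)=\int_0^q\psi(p,u)\,du-\ell_t(q).$$
The function $e_t$ is nondecreasing, and it is constant for $y\ge M_t$.

**Lemma 3.1** (State Reduction)**.** *There are continuous functions $V_t$ on $[\underline m,\overline M]\times[0,W_t]$ such that*
$$D_{t-1}(h_t;\beta)=V_t(\hat p_t,q_t)+C_t-R_t. \tag{3}$$
*They satisfy $V_{T+1}=0$ and*
$$V_t(y,q)=\max_{p\in[m_t,M_t]}S_t(y\vee p,p,q), \tag{4}$$
*where, for $p\in[m_t,M_t]$ and $y\ge p$,*
$$S_t(y,p,q)=e_t(y)-\kappa_t(p,q)+\min_{0\le z\le q\wedge W_{t+1}}\big[V_{t+1}(y,z)+\kappa_{t+1}(p,z)\big]. \tag{5}$$

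*Proof.* By (1), $C_{T+1}=\beta r^*$. Also $R_{T+1}=r_{T+1}$, so (3) holds at $T+1$.

For $y\le M_t$ the term $E_t(y)$ vanishes. For $y\ge M_t$, the price $y\vee\bar M_t(u)$ equals $y$ if $\tau(u)=t$, and equals $y\vee\bar M_{t+1}(u)$ if $\tau(u)>t$. Hence $\phi_t+E_{t+1}-E_t$ is constant for $y\ge M_t$, and it equals $e_t$ everywhere. Since $p_t\le M_t$, there is $E_t(\hat p_t)=E_t(\hat p_{t+1})$, and therefore
$$C_{t+1}-C_t=e_t(\hat p_{t+1}).$$
The definitions also give
$$R_t-R_{t+1}=\kappa_{t+1}(p_t,q_{t+1})-\kappa_t(p_t,q_t).$$
Substitution into (2) proves (3)–(5) by backward induction.

The functions $e_t$ and $\kappa_t$ are continuous by dominated convergence. Optimization over compact intervals with continuous endpoints preserves continuity, so $S_t$ and $V_t$ are continuous and the extrema are attained. □

Some goods are certain to meet a better price than the current price $p$. Their amount is
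$$K_t(p)=\max\big(\{0\}\cup\{W_s:t<s\le T,\ m_s>p\}\big).$$

**Lemma 3.2** (Price Floors)**.** *Let $p\in[m_t,M_t]$ and $K=K_t(p)$.*

*(i) The function $\kappa_{t+1}(p,\cdot)$ is nonincreasing on $[0,K]$ and nondecreasing on $[K,W_{t+1}]$.*

*(ii) On $[0,K]$ there is $\ell_t=\ell_{t+1}$. On $[K,W_t]$ the function $\kappa_t(p,\cdot)$ is nondecreasing, and it is constant if $p=m_t$.*

*(iii) For any $s$ and any prices $y\le y'$, the function $\kappa_s(y,\cdot)-\kappa_s(y',\cdot)$ is nonincreasing.*

*Proof.* A height $u>0$ satisfies $u\le K$ exactly when $m_s>p$ for some $t<s\le\tau(u)$. In that case $\bar m_t(u)=\bar m_{t+1}(u)>p$. Otherwise $m_t\le\bar m_t(u)\le p$, and also $\bar m_{t+1}(u)\le p$ if $u\le W_{t+1}$. All claims follow from the signs of the integrands, as $\psi$ is nondecreasing in the price. □

### 3.1 Separation

Consider two edges of the domain of $V_t$:
$$A_t(y)=V_t(y,W_t),\qquad B_t(q)=V_t(\underline m,q).$$
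The first corresponds to the largest permitted stock, and the second to the lowest possible price record. It will be shown that they determine all of $V_t$. The induction needs a second property, which says that when stock is scarce, none of it is worth selling at the record price.

**Definition 3.1** (Separation)**.** *The function $V_t$ is separated if the following hold.*

*(S1) It is nondecreasing in $y$, nonincreasing in $q$, and $V_t(y,q)=A_t(y)\vee B_t(q)$.*

*(S2) If $V_t(y,q)>A_t(y)$, then for all $0\le z\le q$,*
$$V_t(y,z)+\kappa_t(y,z)\ge V_t(y,q)+\kappa_t(y,q).$$

For a separated $V_t$, define the *reserve*
$$Q_t(y)=\min\{q\in[0,W_t]:B_t(q)\le A_t(y)\}. \tag{6}$$
The set is closed, and it is nonempty because $B_t(W_t)=A_t(\underline m)\le A_t(y)$. The reserve is nonincreasing in $y$. For $q<Q_t(y)$ there is $V_t(y,q)=B_t(q)>A_t(y)$, and for $q\ge Q_t(y)$ there is $V_t(y,q)=A_t(y)$.

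**Proposition 3.3** (Stage Decision)**.** *Suppose that $V_{t+1}$ is separated, and let $k=Q_{t+1}(y)\vee K_t(p)$. Then $z=q\wedge k$ attains the minimum in (5). In particular, for $q\le k$,*
$$S_t(y,p,q)=e_t(y)+V_{t+1}(y,q)+\ell_t(q)-\ell_{t+1}(q). \tag{7}$$

*Proof.* Let $f(z)=V_{t+1}(y,z)+\kappa_{t+1}(p,z)$. By (S2) and continuity, $V_{t+1}(y,\cdot)+\kappa_{t+1}(y,\cdot)$ is nonincreasing on $[0,Q_{t+1}(y)]$. As $p\le y$, Lemma 3.2(iii) gives the same for $f$.

On $[Q_{t+1}(y),W_{t+1}]$ there is $f=A_{t+1}(y)+\kappa_{t+1}(p,\cdot)$. By Lemma 3.2(i), $f$ is therefore nonincreasing on $[0,k]$ and nondecreasing on $[k,W_{t+1}]$. This identifies the minimizer, and taking $z=q$ gives (7). □

**Proposition 3.4** (Preservation)**.** *If $V_{t+1}$ is separated, then so is $V_t$.*

*Proof.* First consider the monotonicity of $S_t$. It is nondecreasing in $y$, because $e_t$ and $V_{t+1}$ are. It is nonincreasing in $p$, because $p$ enters (5) only through $-\int_z^q\psi(p,u)du$ with $z\le q$.

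It is also nonincreasing in $q$. On $[0,K_t(p)]$ it equals $e_t(y)+V_{t+1}(y,q)$, by (7) and Lemma 3.2(ii). On $[K_t(p),W_t]$ both $-\kappa_t(p,q)$ and the minimum in (5) are nonincreasing.

By (4), $V_t$ has the monotonicity required in (S1), and so $V_t(y,q)\ge A_t(y)\vee B_t(q)$. Now fix $(y,q)$ with
$$V_t(y,q)>A_t(y). \tag{8}$$
It remains to prove $V_t(y,q)\le B_t(q)$ and the inequality in (S2). Note that $B_t(q)=\max_pS_t(p,p,q)$. Let $p^*$ be a maximizer in (4).

*Case 1: $p^*\ge y$.* Here $V_t(y,q)=S_t(p^*,p^*,q)\le B_t(q)$. For $z\le q$,
$$
\begin{aligned}
V_t(y,z)+\kappa_t(p^*,z)&\ge S_t(p^*,p^*,z)+\kappa_t(p^*,z)\\
&\ge S_t(p^*,p^*,q)+\kappa_t(p^*,q)\\
&=V_t(y,q)+\kappa_t(p^*,q).
\end{aligned}
$$
The second inequality holds because a smaller stock shrinks the feasible interval in (5). By Lemma 3.2(iii), the inequality between the two ends remains true with $\kappa_t(y,\cdot)$ in place of $\kappa_t(p^*,\cdot)$. This is (S2).

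*Case 2: $p^*<y$.* Since $S_t$ is nonincreasing in $p$, there is $V_t(y,q)=S_t(y,m_t,q)$. Write $Q=Q_{t+1}(y)$ and $k=Q\vee K_t(m_t)$.

The function $S_t(y,m_t,\cdot)$ is constant on $[Q,W_t]$. Indeed, if $Q<k$, then on $[Q,k]$ it equals $e_t(y)+A_{t+1}(y)$, by (7) and Lemma 3.2(ii). On $[k,W_t]$ the minimizer is $k$, and $\kappa_t(m_t,\cdot)$ is constant. Thus $q\ge Q$ would give
$$V_t(y,q)=S_t(y,m_t,W_t)\le A_t(y),$$
contrary to (8). Hence $q<Q$.

Let $y'=y\wedge M_t$, which lies in $[m_t,M_t]$. Then $e_t(y')=e_t(y)$ and $Q_{t+1}(y')\ge Q>q$. For every $z\le q$, equation (7) gives
$$S_t(y,m_t,z)=e_t(y)+B_{t+1}(z)+\ell_t(z)-\ell_{t+1}(z)=S_t(y',y',z).$$
Taking $z=q$ shows $V_t(y,q)\le B_t(q)$. Since $\kappa_t(y,z)+\ell_t(z)-\ell_{t+1}(z)=\kappa_{t+1}(y,z)$, property (S2) of $V_{t+1}$ also yields
$$
\begin{aligned}
V_t(y,z)+\kappa_t(y,z)&\ge e_t(y)+B_{t+1}(z)+\kappa_{t+1}(y,z)\\
&\ge e_t(y)+B_{t+1}(q)+\kappa_{t+1}(y,q)\\
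&=V_t(y,q)+\kappa_t(y,q).
\end{aligned}
$$
So (S2) holds in this case too. □

### 3.2 Optimal Policy

The two propositions combine into the main result.

**Theorem 3.5** (Exact Solution)**.** *In the model of Section 2, for every $\beta>0$ and every history,*
$$D_{t-1}(h_t;\beta)=\max\big(A_t(\hat p_t),B_t(q_t)\big)+C_t-R_t. \tag{9}$$
*A policy that is optimal after every history is*
$$q^*_{t+1}=\min\big(q_t,\ \max(Q_{t+1}(\hat p_{t+1}),K_t(p_t))\big). \tag{10}$$
*The functions are determined by $A_{T+1}=B_{T+1}=0$, by (6), and by*
$$A_t(y)=\max_{p\in[m_t,M_t]}S_t(y\vee p,p,W_t),\qquad B_t(q)=\max_{p\in[m_t,M_t]}S_t(p,p,q), \tag{11}$$
*where, with $z=q\wedge(Q_{t+1}(y)\vee K_t(p))$,*
$$S_t(y,p,q)=e_t(y)+\max\big(A_{t+1}(y),B_{t+1}(z)\big)+\kappa_{t+1}(p,z)-\kappa_t(p,q).$$

*Proof.* The function $V_{T+1}=0$ is separated, so every $V_t$ is separated by Proposition 3.4. Lemma 3.1 then gives (9) and (11). Proposition 3.3 gives (10) and the expression for $S_t$. □

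The trader therefore sells down to a target that does not depend on earlier sales or revenue. The target is the larger of a reserve against future record prices and the amount that is sure to find a better price.

## 4 Constant Price Bounds

Throughout this section the revenue is linear and every price lies in $[m,M]$, with $m<M$. This is the market of [EYFKT01], [WWLZ16] and [Lan21], now with an arbitrary schedule. Randomization does not improve the expected regret here, because the mean of a randomized policy is a feasible deterministic policy with the same expected revenue on every path.

### 4.1 Reduced Formulation

Rescale prices by $p\mapsto(p-m)/(M-m)$. If $\Delta(\beta)$ denotes the best guarantee for the range $[0,1]$, then
$$D(\beta)=(M-m)\Delta(\beta)-(1-\beta)m. \tag{12}$$
From here on $V_t,A_t,B_t,Q_t$ and $\hat p_t$ refer to the range $[0,1]$. Then $\ell_t=E_t=K_t=0$ and $e_t(y)=\beta d_ty$. Thus $V_t$ is the value of the remaining game with payoff
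$$\sum_{s=t}^T\big[\beta d_s\hat p_{s+1}-p_s(q_s-q_{s+1})\big], \tag{13}$$
and $\Delta(\beta)=B_1(1)$.

**Proposition 4.1** (Legendre Recursion)**.** *For every schedule,*
$$B_t(q)=\max_{0\le p\le1}\big\{\beta d_tp+A_{t+1}(p)+pQ_{t+1}(p)-pq\big\}, \tag{14}$$
$$A_t(y)=\max\big\{\beta d_ty+A_{t+1}(y),\ B_t(W_t)\big\}. \tag{15}$$

*Proof.* By Proposition 3.3, the expression in braces in (14) equals
$$\beta d_tp+\min_{0\le z\le W_{t+1}}\big[\max(A_{t+1}(p),B_{t+1}(z))+pz\big]-pq. \tag{16}$$
This is at most $S_t(p,p,q)$, with equality if $Q_{t+1}(p)\le q$.

The latter condition is equivalent to $A_{t+1}(p)\ge B_{t+1}(q\wedge W_{t+1})$. It holds at $p=1$, since (13) gives $V_{t+1}(1,z)=\beta W_{t+1}$ for all $z$. So it holds exactly on some interval $[p_0,1]$. For $p<p_0$, equation (7) gives $S_t(p,p,q)=\beta d_tp+B_{t+1}(q)$, which is at most $S_t(p_0,p_0,q)$ by monotonicity and continuity. This proves (14).

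In the formula (11) for $A_t(y)$, the best price $p\le y$ is $0$, which yields $\beta d_ty+A_{t+1}(y)$. Prices $p\ge y$ yield at most $B_t(W_t)$, and $B_t(W_t)=A_t(0)\le A_t(y)$. This proves (15). □

The recursion is easy to evaluate. By (15), $A_t$ is $\beta W_t$-Lipschitz, so (16) is $(\beta+1)$-Lipschitz in $p$. Neither (15) nor (16) amplifies uniform errors in $A_{t+1}$ and $B_{t+1}$. Maximizing (16) only over multiples of $1/N$ therefore gives $\Delta(\beta)$ to within $(\beta+1)T/N$, with each $B_t$ stored as a maximum of $N+1$ linear functions.

### 4.2 Analytic Solution

For $q\ge0$ and $t\le T$ define
$$P_t(q)=\max\left\{\prod_{s=t}^T\Big(1-\frac{x_s}{\beta W_s}\Big)^+:\ x\ge0,\ \sum_{s=t}^Tx_s=q\right\},\qquad L_t=P_t(W_t), \tag{17}$$
and put $P_{T+1}=L_{T+1}=0$. Call the schedule *log-concave* if $W_{t+1}/W_t$ is nonincreasing in $t$. This means that the fraction $d_t/W_t$ of the outstanding lots that falls due never decreases.

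**Lemma 4.2** (Water Filling)**.** *For $t\le T$,*
$$P_t(q)=\prod_{s=t}^T\min\Big(1,\frac{\lambda}{W_s}\Big),\qquad \lambda=\max_{1\le n\le T-t+1}\frac1n\Big(\sum_{s=t}^{t+n-1}W_s-\frac q\beta\Big)^+. \tag{18}$$
*If the schedule is log-concave, then $L_1\ge L_2\ge\dots\ge L_T$.*

*Proof.* If $q\ge\beta\sum_{s\ge t}W_s$, both expressions for $P_t(q)$ vanish. Otherwise the maximum is positive, and the logarithm of the product is concave where it is finite. The Karush–Kuhn–Tucker conditions hold at $x_s=\beta(W_s-\lambda)^+$, where $\lambda\in(0,W_t]$ solves $\sum_{s\ge t}(W_s-\lambda)^+=q/\beta$. As $W$ is nonincreasing, this sum equals $\max_{n\ge0}(\sum_{s=t}^{t+n-1}W_s-n\lambda)$, which gives (18).

For the second claim, $L_t$ is the maximum of $\prod_{j\ge0}(1-\xi_jW_t/(\beta W_{t+j}))^+$ over probability vectors $\xi$. Log-concavity gives $W_t/W_{t+j}\le W_{t+1}/W_{t+1+j}$. A maximizer for $L_{t+1}$, extended by a zero, thus shows $L_t\ge L_{t+1}$. □

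By (18), $P_t$ is continuous and decreases strictly from $P_t(0)=1$ until it reaches zero. Let $P_t^-(y)=\min\{q\ge0:P_t(q)\le y\}$.

**Theorem 4.3** (Closed Form)**.** *For every schedule, $t\le T$, $y\in[0,1]$ and $q\in[0,W_t]$,*
$$\beta W_t\max(y,P_t(q))\le V_t(y,q)\le\beta\sum_{s=t}^Td_s\max\big(y,P_t(q),L_{t+1},\dots,L_s\big). \tag{19}$$
*If the schedule is log-concave, then*
$$V_t(y,q)=\beta W_t\max(y,P_t(q)), \tag{20}$$
*and an optimal policy is given by $q^*_{T+1}=0$ and*
$$q^*_{t+1}=\min\big(q_t,\ W_{t+1},\ P^-_{t+1}(\hat p_{t+1})\big),\qquad t<T. \tag{21}$$

*Proof.* *Lower bound.* If all remaining prices are zero, the payoff (13) is $\beta W_ty$. For the other term, assume $P_t(q)>0$ and take a maximizer $x$ in (17). Define
$$\rho_s=\prod_{j=s+1}^T\Big(1-\frac{x_j}{\beta W_j}\Big),\qquad s=t-1,\dots,T.$$
Then $P_t(q)=\rho_{t-1}\le\rho_t\le\dots\le\rho_T=1$ and $\rho_sx_s=\beta W_s(\rho_s-\rho_{s-1})$.

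Present the prices $\rho_t,\rho_{t+1},\dots$ to any policy. Let $\sigma_s$ be its total sales in periods $t,\dots,s$ minus $x_t+\dots+x_s$. Stop at the first period $n$ with $\sigma_n\le0$, and present zeros afterwards. Such a period exists because $\sigma_T=0$. By summation by parts, the revenue of the policy is
$$\sum_{s=t}^n\rho_sx_s+\rho_n\sigma_n-\sum_{s=t}^{n-1}(\rho_{s+1}-\rho_s)\sigma_s\le\sum_{s=t}^n\rho_sx_s .$$
The benchmark part of (13) is at least
$$\beta\sum_{s=t}^Td_s\rho_{s\wedge n}=\beta W_t\rho_{t-1}+\sum_{s=t}^n\beta W_s(\rho_s-\rho_{s-1})=\beta W_tP_t(q)+\sum_{s=t}^n\rho_sx_s .$$
Subtraction gives the lower bound.

*Upper bound.* Let $U_t(v)=\beta\sum_{s\ge t}d_s\max(v,L_{t+1},\dots,L_s)$ and $U_{T+1}=0$. This function is $\beta W_t$-Lipschitz and satisfies
$$U_t(v)=\beta d_tv+U_{t+1}(v\vee L_{t+1}).$$
It is shown by backward induction that $V_t(y,q)\le U_t(v)$ whenever $y\vee P_t(q)\le v\le1$. The claim is trivial at $T+1$. For the induction step, continuity allows the assumption $v>0$.

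Given a price $p$, let $v'=v\vee p$ and $x=\beta W_t(1-v/v')$, so that $px=\beta W_t(v'-v)$. Since
$$v/v'\ge v\ge P_t(q)\ge1-q/(\beta W_t),$$
there is $x\le q$. Definition (17) gives $P_t(q)\ge(v/v')P_{t+1}(q-x)$, and hence $P_{t+1}(q-x)\le v'$.

Choose the next stock $z=(q-x)\wedge W_{t+1}$. Then $P_{t+1}(z)\le v'\vee L_{t+1}$, and the sale earns at least $px$. By the induction hypothesis, the resulting guarantee is at most
$$\beta d_tv'+U_{t+1}(v'\vee L_{t+1})-px=U_t(v')-\beta W_t(v'-v)\le U_t(v).$$
This proves (19).

*Log-concave schedules.* Lemma 4.2 gives $P_t(q)\ge L_t\ge L_s$ for $s>t$, so the bounds coincide and (20) holds. Then $Q_t(y)$ is the least $q$ with $P_t(q)\le y\vee L_t$, which is $W_t\wedge P^-_t(y)$. Substitution into (10) gives (21). □

With a single deadline, all $W_t$ equal one and (18) becomes $P_t(q)=((1-q/(\beta n))^+)^n$, where $n=T-t+1$. After the rescaling is undone, (20) and (21) are exactly Theorem 4.1 of [Lan21].

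**Corollary 4.4** (Overall Guarantee)**.** *For every schedule,*
$$\max_tW_tL_t\le\frac{\Delta(\beta)}{\beta}\le\sum_{s=1}^Td_s\max_{t\le s}L_t. \tag{22}$$
*If $L_1=\max_tL_t$, and in particular if the schedule is log-concave, then*
$$D(\beta)=\beta(M-m)L_1-(1-\beta)m. \tag{23}$$

*Proof.* The upper bound is (19) at $t=1$. If the prices are zero before period $t$, the remaining guarantee is $V_t(0,q_t)\ge\beta W_tL_t$, which gives the lower bound. When $L_1$ is largest, both bounds equal $L_1$, and (12) gives (23). □

Formula (23) needs a condition on the schedule. For $(W_1,W_2,W_3)=(1,\frac14,\frac14)$ and $\beta=\frac23$, there is $(L_1,L_2,L_3)=(0,\frac1{16},0)$, and (22) gives $\Delta(\beta)=\frac1{96}>\beta L_1$. This regret is forced by prices that start to rise only after the first deadline.

**Corollary 4.5** (Equal Lots)**.** *If $d_t=1/T$ for all $t$, the minimax regret is*
$$D(1)=\frac{M-m}{e}\Big(1-\frac{2\sqrt2}{3\sqrt T}+O(1/T)\Big).$$

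*Proof.* The schedule $W_t=1-(t-1)/T$ is log-concave. Take $\lambda$ from (18) with $t=q=\beta=1$, and let $a=1-\lambda$ and $\xi_j=(a-j/T)^+$ for $j\ge0$. Then $\sum_j\xi_j=1$. Comparison with an integral gives $\sum_j\xi_j^k=Ta^{k+1}/(k+1)+O(a^k)$ for $k=1,2,3$. Hence
$$a=\sqrt{2/T}+O(1/T),\qquad\sum_j\xi_j^2=2a/3+O(1/T),\qquad\sum_j\xi_j^3=O(1/T).$$
It follows that $-\ln L_1=\sum_j\ln(1+\xi_j/(1-a))=1+2a/3+O(1/T)$, and (23) applies. □

### 4.3 Competitive Ratio

Ratios are written here as numbers at least one. For $m\ge0$, the optimal selling ratio $c^*$ is the least $c\ge1$ for which some policy achieves $r^*\le c\,r_{T+1}$ on every path. For $m>0$, the optimal buying ratio is the least $c\ge1$ for which some policy always pays at most $c$ times the hindsight cost of meeting the demands $d_t$.

Let $\mu=m/(M-m)$, and write $L_t[c]$ for the explicit quantity $L_t$ at $\beta=1/c$. For $m\ge0$ define
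$$c^\circ=\min\{c\ge1:\max_tW_tL_t[c]\le(c-1)\mu\}.$$
The minimum exists because each $L_t[c]$ is continuous and vanishes for $c\ge T$.

**Corollary 4.6** (Optimal Ratios)**.** *Let $m\ge0$ and let the schedule be arbitrary.*

*(i) The ratio $c^*$ is the least $c\ge1$ with $c\,\Delta(1/c)\le(c-1)\mu$. For $m>0$, the optimal buying ratio is the least $c\ge1$ with $\Delta(c)\le(c-1)(1+\mu)$.*

*(ii) There is $c^\circ\le c^*\le c^\circ+\ln c^\circ+1$, and $c^*=c^\circ$ for log-concave schedules.*

*(iii) If $m=0$, then $c^*=\max_t\sum_{s\ge t}W_s/W_t$, the largest mean remaining life of the outstanding lots.*

*Proof.* A selling ratio $c$ is achievable exactly when $D(1/c)\le0$. A buying ratio $c$ is achievable exactly when $D(c)\le0$ for the price range $[-M,-m]$. Equation (12) turns these conditions into (i).

Corollary 4.4 now gives $c^\circ\le c^*$, with equality for log-concave schedules. Put $a=(c^\circ-1)\mu$. If $a=0$, then every $L_t[c^\circ]$ vanishes, and (22) gives $c^*=c^\circ$. This also proves (iii), because $L_t[c]=0$ exactly when $cW_t\ge\sum_{s\ge t}W_s$.

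Suppose $a>0$. Let $\delta=1+\ln c^\circ$, $\varepsilon=\delta/c^\circ$ and $c=c^\circ+\delta$. For $x\ge0$ there are the inequalities
$$(1-x)^+\le e^{-x},\qquad(1-(1+\varepsilon)x)^+\le((1-x)^+)^{1+\varepsilon}.$$
Applied to (17), with $W_s\le W_t$ for $s\ge t$, they give $L_t[c^\circ]\le e^{-c^\circ}$ and $L_t[c]\le L_t[c^\circ]^{1+\varepsilon}$. For $t\le\tau(u)$ there is also $L_t[c^\circ]\le a/W_t\le a/u$. By (22),
$$
\begin{aligned}
c\,\Delta(1/c)&\le\int_0^1\max_{t\le\tau(u)}L_t[c]\,du\le\int_0^\infty\min(e^{-c^\circ},a/u)^{1+\varepsilon}\,du\\
&=ae^{-\delta}\Big(1+\frac{c^\circ}{\delta}\Big)\le a\,\frac{1+c^\circ}{e\,c^\circ}\le a\le(c-1)\mu .
\end{aligned}
$$
So $c^*\le c$ by (i). □

For a single deadline and $m>0$, the equation for $c^\circ$ reads $(1-c/T)^T=(c-1)m/(M-m)$, which is the result of [EYFKT01]. For $m=0$ the single-deadline ratio is $T$. The last result shows how much can be lost by using the single-deadline solution for each lot.

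**Proposition 4.7** (Loss from Separate Lots)**.** *Let $m=0$ and $W_t=2^{1-t}$ for $t\le T$. Then $c^*=2-2^{1-T}$. Any policy that sells the last lot by a rule with the optimal ratio $T$ for that lot alone has an overall ratio of at least $T$.*

*Proof.* The value of $c^*$ comes from Corollary 4.6(iii). Take $M=1$ and the prices $p_t=\varepsilon^{T-t}$, with $0<\varepsilon<1$. Let $\xi_t$ be the fraction of the last lot sold in period $t$.

If the prices drop to zero after a period $t<T$, that lot earns at most $(\varepsilon+\xi_t)p_t$ per unit. Its guarantee therefore requires $\xi_t\ge1/T-\varepsilon$. Hence $\xi_T\le1/T+T\varepsilon$.

On the full path, the revenue from all lots is at most $\varepsilon+d_T(1/T+T\varepsilon)$, while $r^*\ge d_T$. Letting $\varepsilon\to0$ proves the claim. □

## 5 Conclusion

The exact solution of one-way trading under ARC extends to arbitrary known deadlines, period-dependent price intervals and nonlinear marginal revenue. In all these cases the guarantee separates into a price term and a stock term, and an optimal trader sells down to a target that ignores past sales. With linear revenue and constant bounds, log-concave schedules have a closed form, and the other schedules are solved by a Legendre recursion. Coordinating the lots can improve the competitive ratio by a factor that grows linearly with the horizon.

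The analysis depends on (1), where the benchmark remembers the past only through the highest price. This fails if goods arrive during the horizon, if a buyer has limited storage, or if the sales per period are capped, and those models are not covered here. It is open whether they have a useful form of separation, and whether schedules beyond the condition of Corollary 4.4 admit a general closed form.

## References

[ABB24] Jerry Anunrojwong, Santiago R. Balseiro, and Omar Besbes. The best of many robustness criteria in decision making: Formulation and application to robust pricing. arXiv:2403.12260, 2024.

[BLC+26] Jackson Bibbens, Adam Lechowicz, Nicolas Christianson, Bo Sun, and Mohammad Hajiesmaili. Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.

[DHT09] Peter Damaschke, Phuong Hoai Ha, and Philippas Tsigas. Online search with time-varying price bounds. *Algorithmica*, 55(4):619–642, 2009.

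[EYFKT01] Ran El-Yaniv, Amos Fiat, Richard M. Karp, and Gordon Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

[Gol85] Kamal Golabi. Optimal inventory policies when ordering prices are random. *Operations Research*, 33(3):575–588, 1985.

[Lan21] Yingjie Lan. Adjustable regret for continuous control of conservatism and competitive ratio analysis. PHBS Working Paper 20210907, 2021.

[Lan25] Yingjie Lan. Fine control of conservatism for robust optimization by adjustable regret. PHBS Working Paper 20250902, 2025.

[LCH+25] Adam Lechowicz, Nicolas Christianson, Mohammad Hajiesmaili, Adam Wierman, and Prashant Shenoy. Online smoothed demand management. arXiv:2511.18554, 2025.

[LSHL22] Russell Lee, Bo Sun, Mohammad Hajiesmaili, and John C. S. Lui. Online search with predictions: Pareto-optimal algorithm and its applications in energy markets. arXiv:2211.06567, 2022.

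[LYP+19] Qiulin Lin, Hanling Yi, John Pang, Minghua Chen, Adam Wierman, Michael Honig, and Yuanzhang Xiao. Competitive online optimization under inventory constraints. arXiv:1901.09161, 2019.

[WCLZ23] Wei Wang, Wei Cui, Yingjie Lan, and Deming Zhou. Upper and lower bounds on robust one-way trading with fixed costs. PHBS Working Paper 20230307, 2023.

[WSS+25] Yanzhao Wang, Hasti Nourmohammadi Sigaroudi, Bo Sun, Omid Ardakanian, and Xiaoqi Tan. Knowing when to stop matters: A unified algorithm for online conversion under horizon uncertainty. arXiv:2502.03817, 2025.

[WWLZ16] Wei Wang, Liying Wang, Yingjie Lan, and Jean X. Zhang. Competitive difference analysis of the one-way trading problem with limited information. *European Journal of Operational Research*, 252(3):879–887, 2016.

[YHS+19] Lin Yang, Mohammad H. Hajiesmaili, Ramesh Sitaraman, Enrique Mallada, Wing S. Wong, and Adam Wierman. Online inventory management with application to energy procurement in data centers. arXiv:1901.04372, 2019.
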